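# On Finite-State Duelling Strategies for Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling algorithms reach the Lai–Robbins bound in every one-parameter exponential family without being told the family. Baudry, Russac and Cappé (2021) showed that it is enough to keep $m_r$ rewards per arm at round $r$, provided $m_r/\log r\to\infty$. We determine exactly how much memory this guarantee requires. We count the states of the whole policy, which may read the time index but must pay for everything else it remembers. One policy is asymptotically optimal in all exponential families as soon as its number of states tends to infinity, however slowly. Conversely, no policy with boundedly many states is asymptotically optimal in any exponential family, even a known one. We also find the price of a fixed memory: for families with a density, the best leading constant with $w$ states is $1+\Theta(w^{-2})$ times the Lai–Robbins constant. With $K$ arms, $K+2$ states already give logarithmic regret.

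## 1 Introduction

A stochastic bandit consists of $K$ unknown reward distributions. A learner samples one of them at each step and tries to collect as much reward as possible. Lai and Robbins (1985) showed that a learner who performs well on a whole parametric family must sample each suboptimal arm at least logarithmically often, and they identified the constant. When the family is known, index policies such as kl-UCB (Cappé et al., 2013) attain this constant from a count and a sum for each arm.

Subsampling methods, introduced by Baransi et al. (2014), remove the need to know the family. SSMC (Chan, 2020) and RB-SDA (Baudry et al., 2020) compare the rewards of a challenger with equally many rewards of a leader. With a little forced exploration, both are asymptotically optimal in every one-parameter exponential family, but they store all past rewards. The LB-SDA-LM algorithm of Baudry et al. (2021, Theorem 2) keeps the guarantee with $m_r$ rewards per arm at round $r$, for any sequence with $m_r/\log r\to\infty$. We know of no smaller published memory bound for this guarantee. More recently, Vashishtha and Maillard (2026) proved logarithmic regret for bounded rewards using a reservoir of order $\log T$ rewards, without the optimal constant.

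A separate literature restricts the total memory. Liau et al. (2018) obtain logarithmic regret with $O(1)$ machine words, again without the optimal constant. Rules with finite memory go back to Robbins (1956). On Bernoulli arms, time-invariant finite-state rules have linear regret (Cover and Hellman, 1970), whereas finite-state rules that depend on time can have regret $o(T)$ (Cover, 1968).

**Scope and contributions.** We work in Cover's time-dependent model and prove three results.

1. The condition $m_r/\log r\to\infty$ on stored real numbers can be replaced by the condition that the total number of stored *bits* tends to infinity. The regret guarantee is unchanged, and the policy still does not know the family.
2. This condition is necessary in every exponential family, including the Bernoulli family.
3. With a fixed number $w\ge K+2$ of states, our policy has logarithmic regret, and its leading constant is within a factor $1+O(w^{-2})$ of optimal. For families with a density, no consistent policy improves on the order $w^{-2}$.

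We borrow several tools. Leaders and challengers come from Lai and Robbins (1985) and the subsampling papers above. Tests based on scheduled runs are due to Cover (1968, 1969), and our duels are truncated tests of power one in the sense of Robbins (1970). We measure evidence by betting (Shafer, 2021) and use randomized rounding of e-values (Xu and Ramdas, 2023). A general reduction from two-arm e-processes to optimal bandit policies appears in arXiv:2612.15875. Our contribution is to collect this evidence at the optimal rate while storing neither its total, nor the rewards, nor an estimate of the model.

## 2 Preliminaries

**Reward model.** A one-parameter exponential family consists of the laws
$$\nu_\theta(dy)=e^{\theta y-\psi(\theta)}\rho(dy),\qquad\theta\in\Theta,$$
where $\Theta$ is an open interval and $\rho$ is a measure on $\mathbb R$ not concentrated at one point. The *support* of the family is that of $\rho$. For a bounded function $g$, the derivative of $\mathbb E_\theta g$ in $\theta$ is $\mathrm{Cov}_\theta(g(Y),Y)$. Hence $\mathbb E_\theta g$ is nondecreasing in $\theta$ when $g$ is nondecreasing, and strictly increasing when $g$ is strictly increasing. The mean is also strictly increasing in $\theta$.

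An instance $\nu$ has $K\ge2$ arms from one family, with parameters $\theta_k$ and means $\mu_k$. Several arms may be optimal. We write $\theta^\star,\mu^\star$ for the optimal values, $\mathbb E_k$ for expectation under arm $k$, and $d_k=\mathrm{KL}(\nu_{\theta_k},\nu_{\theta^\star})$. If $N_k(T)$ counts the pulls of arm $k$ up to time $T$, the regret is
$$\mathcal R_T=\sum_k(\mu^\star-\mu_k)\,\mathbb E[N_k(T)].$$

A policy is *consistent* on a family if $\mathcal R_T=o(T^a)$ for every instance and every $a>0$. It is *asymptotically optimal* on the family if $\limsup_T\mathbb E[N_k(T)]/\log T\le1/d_k$ for every instance and every suboptimal arm $k$. The letters $C,c$ denote positive constants that depend only on $\nu$ and may change from line to line.

**Policies with limited memory.** A *budget* is a nondecreasing sequence of positive integers $(w_t)$, with limit $w\in\mathbb N\cup\{\infty\}$. A policy with this budget has a state $M_t\in\{1,\dots,w_t\}$, with $M_1$ fixed. At time $t$,
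$$A_t\sim\alpha_t(\cdot\mid M_t),\qquad Y_t\sim\nu_{\theta_{A_t}},\qquad M_{t+1}\sim\kappa_t(\cdot\mid M_t,A_t,Y_t),$$
where the kernels $\alpha_t,\kappa_t$ are chosen in advance. Any counts, sums, arm labels or random seeds that the policy keeps must therefore fit in $\log_2w_t$ bits. The rules may depend on $t$, just as those of LB-SDA-LM depend on the round number.

## 3 A Finite-State Duelling Algorithm

Our policy, FS-DA, keeps a leader $\ell$ and occasionally submits it to a trial against a challenger $k$. Each procedure below has its own time slots, reserved in advance whether or not it is executed. In unused slots the leader is pulled. All loop indices are thus functions of $t$ and take up no state.

### 3.1 Streak Tests and Streak Duels

Waiting for a run of successes gives an arbitrarily accurate test with three states.

**Lemma 1 (Streak test).** *Let $g$ be bounded and measurable, $u<v$ and $\epsilon>0$. There is a three-state test that pulls one arm a fixed number of times. It accepts with probability at least $1-\epsilon$ if $\mathbb Eg(Y)\ge v$, and with probability at most $\epsilon$ if $\mathbb Eg(Y)\le u$.*

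Runs can also compare two arms. Let $\sigma(y)=1/(1+e^{-y})$. A *toss* pulls $\ell$ or $k$, each with probability $1/2$, and observes $Y$. The leader *scores* with probability $\sigma(Y)$ if $\ell$ was pulled, and with probability $1-\sigma(Y)$ if $k$ was pulled.

A *streak duel of depth $J$* plays, for $n=1,\dots,J$ in turn, $B_n=\lfloor2^n/(5n^2)\rfloor$ blocks of $n$ tosses. The leader wins, and tossing stops, as soon as it scores on every toss of a block. If this never happens, it loses. The duel fits in $2^J$ slots. While undecided it uses two states, which record whether the leader has missed in the current block.

**Lemma 2 (Streak duel).** *If $\mu_k\ge\mu_\ell$, the leader wins with probability at most $1/e$. If $\mu_k<\mu_\ell$, it loses with probability at most $C\exp(-2^{cJ})$, and the expected number of tosses is at most $C$.*

### 3.2 Trials

Streak duels pull the challenger too often to give the optimal constant. A trial therefore collects most of its evidence by betting and uses duels only as a fallback.

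A trial has an integer *resolution* $q\ge0$, a depth $J$ and an evidence target $b(q)$. For $q=0$ it is a single streak duel, and $b(0)=1$. Now let $q\ge1$.

**Choosing a bet.** Put $\eta=2^{-q}$ and $\mathcal D=\eta\mathbb Z\cap[-q,q]$. Let $\bar y$ be the smallest point of $\mathcal D$ that is at least $y$, with $\bar y=q$ if $y>q$. Let $\mathcal F$ be the finite set of functions $y\mapsto h(\bar y)$, where $h:\mathcal D\to\mathcal D$ is nonincreasing. List the *candidates* $(v,f)\in\mathcal C=\mathcal D\times\mathcal F$ in order of nonincreasing $v$. Each candidate has two streak tests.

- The *leader test* should accept if $\mathbb E_\ell e^f\le1-\eta$ and reject if $\mathbb E_\ell e^f\ge1$. Its error probability is at most $e^{-b(q)-1}/|\mathcal C|$.
- The *challenger test* should accept if $\mathbb E_kf\ge v$ and reject if $\mathbb E_kf\le v-\eta$. Its error probability is at most $\eta/|\mathcal C|$.

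Let $a(q)\ge1$ be the total length of all challenger tests, and set $b(q)=q^7a(q)$. This is not circular, because the challenger tests do not involve $b(q)$.

**The register.** For $0\le j<q$, divide each of $[j,j+1]$ and $[-j-1,-j]$ into equal parts. The number of parts is the least power of two that is at least $q^3/(j+1)^2$. Let $G$ be the set of endpoints. Then $|G|\le8q^3$. Since the subdivisions are nested, $x-1\in G$ whenever $x\in G$ and $x\ge0$.

For $x\in[-q,q]$, let $\mathrm{rd}(x)$ be one of the two neighbouring points of $G$, drawn so that $\mathbb Ee^{\mathrm{rd}(x)}=e^x$. For $x>q$, let $\mathrm{rd}(x)=q$.

> **Algorithm 1: Trial of $k$ against $\ell$, for $q\ge1$**
>
> Go through the candidates in order. Run the leader test and, if it accepts, the challenger test. Select the first $f$ for which both accept. If there is none, select $f\equiv0$.
>
> Set $X=0$ and play $b(q)+1$ *phases*:
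> 1. Set $X\leftarrow X-1$.
> 2. While $X<0$, and at most $q$ times, make a *bet*: pull $k$ and compute $x=X+f(Y)$. If $x<-q$, go to step 3. Otherwise set $X\leftarrow\mathrm{rd}(x)$.
> 3. If $X<0$, the phase is *in default*. Play $2q$ streak duels of depth $J$. If the leader loses one, the trial ends and $k$ wins it. Otherwise set $X\leftarrow0$.
>
> If all phases are completed, $\ell$ wins the trial.

Each candidate has its own slots for the phases, directly after its tests. The fallback $f\equiv0$ has the final slots. The selected function therefore need not be stored: it is determined by the time at which the phases are played.

The policy has $K$ resting states, which name the leader. A running trial needs the following additional states:

- three for a test, and one for waiting for the next candidate;
- $|G|$ for the register;
- two for a duel, and one for waiting during a default.

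It thus needs at most $s(q)$ additional states, where $s(0)=2$ and $s(q)=16q^3$ for $q\ge1$. Its reserved length is at most $L(q)2^J$, for a function $L$ of $q$ alone with $L(0)=1$.

### 3.3 Regret Analysis of FS-DA

Suppose $w\ge K+2$, and fix an integer $T_1\ge4K^4$ with $w_{T_1}\ge K+2$.

> **Algorithm 2: FS-DA**
>
> Pull arm 1 up to time $T_1$ and make it the leader. For each epoch $i=1,2,\dots$:
> 1. Let $J_i=\lfloor\frac12\log_2T_i\rfloor$. Let $q_i$ be the largest $q$ such that
> $$K+s(q)\le w_{T_i},\qquad 2K^2L(q)\le\sqrt{T_i},\qquad b(q)\le\sqrt{\log T_i}.$$
> Put $b_i=b(q_i)$ and $T_{i+1}=\lceil e^{b_i-1/2}T_i\rceil$.
> 2. For $k=1,\dots,K$ in turn, and for each $\ell\ne k$, reserve slots for a trial of $k$ against $\ell$ with parameters $(q_i,J_i)$. Run it if $\ell$ is the current leader. Its winner becomes the leader.
> 3. Pull the leader up to time $T_{i+1}$.

The value $q=0$ always satisfies the conditions of step 1. Step 2 takes at most $T_i/2\le T_{i+1}-T_i$ slots. The schedule is deterministic, so FS-DA is a policy with budget $(w_t)$. It uses neither the horizon nor the family.

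**Theorem 1 (Regret of FS-DA).** *For every instance $\nu$ of every one-parameter exponential family, there is a constant $C(\nu)$ with the following property. For every budget with limit $w\ge K+2$ and every suboptimal arm $k$, FS-DA satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{d_k}\left(1+\frac{C(\nu)}{w^2}\right).$$
*In particular, if $w_t\to\infty$ at any rate, then for all $\epsilon>0$ and all $T$,*
$$\mathcal R_T\le\sum_{k:\mu_k<\mu^\star}\frac{(1+\epsilon)(\mu^\star-\mu_k)}{d_k}\log T+C'\big(\nu,\epsilon,(w_t)\big).$$

**Proof sketch.** The main step is the following property of a trial.

**Lemma 3 (Trial).** *For all $q\ge0$ and $J\ge1$:*

*(i) If $\mu_k\ge\mu_\ell$, the leader wins the trial with probability at most $e^{-b(q)}$.*

*(ii) If $\ell$ is optimal and $k$ is not, the expected number of pulls of $k$ until the trial is decided is at most*
$$n_k(q)=\frac{b(q)-1/2}{d_k}\left(1+\frac{C}{(q+1)^6}\right).$$

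By (i), the probability that a suboptimal leader survives falls faster than the epochs grow. By Lemma 2, an optimal leader is very rarely replaced by a worse arm. Suboptimal leaders therefore contribute bounded regret. By (ii), each unit of $\log T$ costs about $1/d_k$ pulls of arm $k$, with a relative error of order $q^{-6}\asymp w^{-2}$. Complete proofs are in Appendices A and B.

The requirement $w\ge K+2$ is within two states of what sublinear regret needs. If $w<K$, then at each time some arm is played with probability at most $1/2$ from every state. Some fixed arm has this property on a set of times of upper density at least $1/K$. The regret is not $o(T)$ when that arm is the only optimal one.

### 3.4 Storage and Computational Cost

| Algorithm | Knows the family | Data kept at time $T$ | Ratio to the Lai–Robbins constant |
|---|---|---|---|
| kl-UCB | yes | a count and a sum per arm | $1$ |
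| SSMC, RB-SDA | no | $T$ rewards | $1$ |
| LB-SDA-LM | no | counts, and up to $m_T=\omega(\log T)$ rewards per arm | $1$ |
| **FS-DA**, growing budget | no | $\omega(1)$ bits in total | $1$ |
| **FS-DA**, fixed budget | no | $m\ge\log_2(K+2)$ bits in total | $1+O(4^{-m})$ |

The table counts the data carried from one step to the next. It leaves out the time index and the scratch space used to evaluate the update rule. The list of candidates is very long and the lower-order terms in Theorem 1 are very large. The theorem identifies what memory permits asymptotically, and we make no claim about performance at practical horizons.

## 4 Policies with Bounded Memory

We now show that the memory condition and the rate in Theorem 1 cannot be improved. The policies in this section may be designed for the family at hand.

**Theorem 2 (Lower bounds).** *Consider a policy with at most $w<\infty$ states that is consistent on an exponential family. Let $k$ be a suboptimal arm of an instance $\nu$ of that family, and put*
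$$\gamma_k=d_k\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}.$$

*(a) If the support has more than $w$ points, then $\gamma_k>1$. If the family has Lebesgue densities, then $\gamma_k\ge1+c(\nu)/w^2$.*

*(b) There are absolute constants $c_0,C_0>0$ with the following property. If the support lies in an interval of length $R$ and $(\theta^\star-\theta_k)R\le e^{-C_0w^2}$, then $\gamma_k\ge1+c_0$.*

**Proof sketch.** We apply the change-of-measure argument of Garivier et al. (2019) to the state of the policy instead of its history. In (a), a fresh reward cannot be recorded exactly in $w$ states. The order $w^{-2}$ of this loss is familiar from fine quantization (Poor, 1988).

That argument gives nothing for Bernoulli rewards. For (b) we build a bounded potential that measures the local spread of the log-likelihood ratio at many scales. Each pull raises the potential, and it can only be lowered by discarding information. Memory lower bounds for the related fixed-sample coin problem are due to Braverman et al. (2020). The complete proof is in Appendix C.

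**Corollary 3 (Memory needed for optimality).** *For a budget $(w_t)$, the following are equivalent:*

1. *$w_t\to\infty$.*
2. *One policy with this budget is asymptotically optimal on all exponential families.*
3. *Some policy with this budget is asymptotically optimal on some exponential family.*

*Moreover, fix a family with Lebesgue densities and an instance with a suboptimal arm. For $w\ge K+2$, the infimum of $\limsup_T\mathcal R_T/\log T$ over consistent $w$-state policies is*
$$\big(1+\Theta(w^{-2})\big)\sum_{k:\mu_k<\mu^\star}\frac{\mu^\star-\mu_k}{d_k},$$
*where the implied constants depend only on the instance.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 trivially implies 3. An asymptotically optimal policy is consistent. If $w<\infty$, it contradicts Theorem 2(a) when the support is infinite. When the support is finite, it contradicts Theorem 2(b) on an instance with close enough arms. So 3 implies 1. The last claim combines Theorem 1 with Theorem 2(a). ∎

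For discrete families, we have not determined the exact rate in $w$.

## Organization of the appendix

- Appendix A proves Lemmas 1, 2 and 3.
- Appendix B deduces Theorem 1.
- Appendix C proves Theorem 2.

## A Analysis of a Trial

### A.1 Proof of Lemma 1

After an increasing affine transformation, $u$, $v$ and all values of $g$ lie in $(0,1)$. Turn each reward $Y$ into a coin that shows heads with probability $g(Y)$. Take $B=\lceil nv^{-n}\rceil$ blocks of $n$ coins, and accept if some block is all heads. The three states are "block unbroken", "block broken" and "streak found".

If $\mathbb Eg\le u$, the test accepts with probability at most $Bu^n$. If $\mathbb Eg\ge v$, it rejects with probability at most $(1-v^n)^B\le e^{-n}$. Both bounds tend to zero as $n\to\infty$. ∎

### A.2 Proof of Lemma 2

The tosses are independent, and the leader scores with probability $p=\frac12+\frac12(\mathbb E_\ell\sigma-\mathbb E_k\sigma)$.

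If $\mu_k\ge\mu_\ell$, then $p\le1/2$. The leader wins with probability at most $\sum_nB_n2^{-n}\le\pi^2/30<1/e$.

If $\mu_k<\mu_\ell$, then $p>1/2$, and
$$B_np^n\ge\frac{(2p)^n}{5n^2}-1\ge2^{cn}-C.$$
The probability that the leader has not won after the blocks of length $n$ is at most $\exp(-B_np^n)\le C\exp(-2^{cn})$. Taking $n=J$ bounds the probability of losing. The blocks of length $n$ contain at most $2^n$ tosses, so the expected number of tosses is at most $\sum_nC2^n\exp(-2^{c(n-1)})<\infty$. ∎

### A.3 Proof of Lemma 3(i)

The case $q=0$ is Lemma 2. Let $q\ge1$ and $b=b(q)$. By a union bound over the leader tests, a function with $\mathbb E_\ell e^f>1$ is selected with probability at most $e^{-b-1}$.

Condition on the selection of a function with $\mathbb E_\ell e^f\le1$. Since $f$ is nonincreasing and $\theta_k\ge\theta_\ell$, we also have $\mathbb E_ke^f\le1$.

For the analysis, extend the register as follows. When a bet gives $x<-q$, set $X=x$; note that $x\ge-2q$. At the start of any default, lower $X$ to $-2q$. Then add $1$ for each duel that the leader wins, and set $X=-\infty$ if it loses one. After $2q$ wins we have $X=0$, as in the algorithm.

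Let $W=e^{j+X}$, where $j$ is the number of phases begun. Initially $W=1$, and step 1 leaves $W$ unchanged. No other operation increases its conditional expectation:

- a bet does not, since $\mathbb E_ke^f\le1$ and $\mathbb Ee^{\mathrm{rd}(x)}\le e^x$;
- lowering $X$ does not;
- a duel does not, since it multiplies $W$ by $e$ with probability at most $1/e$, and by $0$ otherwise.

If the leader wins the trial, the final value of $W$ is at least $e^{b+1}$. By Markov's inequality, this has probability at most $e^{-b-1}$. The total is $2e^{-b-1}\le e^{-b}$. ∎

### A.4 Proof of Lemma 3(ii)

Write $d=d_k$ and $b=b(q)$. The case $q=0$ follows from Lemma 2. For $q\ge1$, the tests pull $k$ at most $a(q)$ times. Whatever function is selected, a phase pulls $k$ at most $q+2qC$ times in expectation, by Lemma 2. These bounds do not depend on $J$, so any finite set of values of $q$ is covered by enlarging $C$. We may therefore assume that $q$ exceeds a constant depending on $\nu$.

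Let $\beta=\theta^\star-\theta_k>0$ and
$$\Lambda(y)=\log\frac{d\nu_{\theta_k}}{d\nu_{\theta^\star}}(y)=\Lambda(0)-\beta y.$$
Then $\mathbb E_k\Lambda=d$ and $\mathbb E_\ell e^\Lambda=1$. Since $\Theta$ is open, $Y$ and $\Lambda(Y)$ have exponential tails under arm $k$.

**Step 1: the selected bet is nearly optimal.** Put $\epsilon=2(\eta+e^{\Lambda(q)}+e^{-q})$, so that $\epsilon\le Ce^{-cq}\le1$. Define $f^\circ(y)$ by rounding $\Lambda(\bar y)-\epsilon$ down to a multiple of $\eta$ and clipping the result to $[-q,q]$. Then $f^\circ\in\mathcal F$. Since $\bar y\ge y$ unless $y>q$,
$$e^{f^\circ(y)}\le e^{\Lambda(y)-\epsilon}+e^{\Lambda(q)}+e^{-q}.$$
Using $e^{-\epsilon}\le1-\epsilon/2$, we get $\mathbb E_\ell e^{f^\circ}\le1-\eta$.

On the set $\{|y|\le q,\ \Lambda(y)\le q\}$ we have $f^\circ\ge\Lambda-\epsilon-(1+\beta)\eta$. The complement has probability at most $Ce^{-cq}$ under arm $k$, and $f^\circ\ge-q$ everywhere. The Cauchy–Schwarz inequality then gives $\mathbb E_kf^\circ\ge d-Ce^{-cq}$.

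With probability at least $1-e^{-b-1}-\eta\ge1-2\eta$, no test errs. Let $v^\circ$ be the largest point of $\mathcal D$ not exceeding $\mathbb E_kf^\circ$. If no test errs, then $(v^\circ,f^\circ)$ or an earlier candidate is selected. The selected $f$ then has $\mathbb E_kf\ge v^\circ-\eta$, and hence
$$\mathbb E_\ell e^f\le1,\qquad \mathbb E_kf\ge d-Ce^{-cq}.\tag{1}$$
In Steps 2 to 4 we condition on the selection of a function satisfying (1). All constants are uniform over such functions.

**Step 2: the bet has light tails.** Let $\chi(x)=e^{-x}-1+x$. Elementary calculus gives
$$\chi(x)\ge e^{-1}\min(x^2,|x|)\quad\text{for all }x,\qquad\chi(x)\le x^2\quad\text{for }|x|\le1.\tag{2}$$
By (1),
$$\mathbb E_k\chi(\Lambda-f)=\mathbb E_\ell e^f-1+d-\mathbb E_kf\le Ce^{-cq}.$$
So $\mathbb P_k(|\Lambda-f|>1)\le Ce^{-cq}$. Since $|f|\le q$, a sufficiently small $\lambda_0=\lambda_0(\nu)>0$ satisfies
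$$\mathbb E_ke^{\lambda_0|f|}\le\mathbb E_ke^{\lambda_0(|\Lambda|+1)}+Ce^{(\lambda_0-c)q}\le C.\tag{3}$$
For large $q$, the variable $f(Y)-1/q$ has mean at least $d/2$. A second-order expansion using (3) gives constants $\lambda>0$ and $\varrho<1$, depending only on $\nu$, such that
$$\mathbb E_ke^{-\lambda(f-1/q)}\le\varrho.\tag{4}$$

**Step 3: a single phase.** The mesh of $G$ around $x\in[-q,q]$ is at most $\min\{1/q,(1+|x|)^2/q^3\}$. By Hoeffding's lemma,
$$x=\log\mathbb Ee^{\mathrm{rd}(x)}\le\mathbb E\,\mathrm{rd}(x)+\frac{(1+|x|)^4}{8q^6}.$$
For $x>q$ we have $x-\mathrm{rd}(x)\le x^7/q^6$. Therefore
$$x-\mathbb E\,\mathrm{rd}(x)\le(1+|x|)^7/q^6\qquad\text{for all }x\ge-q.\tag{5}$$

Condition on the past at the start of a phase, and let $X_0\ge-1$ be the register after step 1. If $X_0\ge0$, nothing else happens in the phase. Otherwise, let $\xi_1,\xi_2,\dots$ be the independent values of $f(Y)$ available for the bets, and let $N$ be the number of bets made. Write $x_n=X_{n-1}+\xi_n$. Put $X_n=\mathrm{rd}(x_n)$ if $x_n\ge-q$, and $X_n=x_n$ otherwise.

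On $\{N\ge n\}$, each of the first $n-1$ roundings moved its argument by at most $1/q$. Hence on this event
$$-1+\sum_{i<n}(\xi_i-1/q)\le X_{n-1}<0,\qquad|x_n|\le1+\sum_{i\le n}(|\xi_i|+1).$$
The first bound and (4) give $\mathbb P(N\ge n)\le e^\lambda\varrho^{n-1}$. The second bound, (3) and Cauchy–Schwarz then give
$$\mathbb E\sum_{n\le N}(1+|x_n|)^7\le\sum_{n\ge1}Cn^7\varrho^{n/2}\le C.\tag{6}$$

By (5) and (6), the expected rounding loss $\mathbb E\sum_{n\le N}(x_n-X_n)$ is at most $Cq^{-6}$. A default requires $N=q$ or $x_n<-q$ for some $n\le N$. By the tail bound on $N$ and by (6), it has probability at most $Cq^{-7}$. By Lemma 2, the duels of the phase thus pull $k$ at most $Cq^{-6}$ times in expectation.

**Step 4: summing over the phases.** Let all $b+1$ phases be played, resetting $X$ to $0$ after each default whatever its outcome. This can only increase the number of pulls.

The register starts at $0$ and ends at a value at most $q$. Each phase subtracts $1$, adds its bets and subtracts its rounding losses. A reset only raises the register. If $N_{\rm tot}$ is the total number of bets, Wald's identity gives
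$$\mathbb E_kf\cdot\mathbb EN_{\rm tot}\le(b+1)(1+Cq^{-6})+q.$$
We add the tests, the event that (1) fails, the duels and the bets. The expected number of pulls of $k$ is at most
$$a(q)+2\eta(b+1)Cq+(b+1)Cq^{-6}+\frac{(b+1)(1+Cq^{-6})+q}{d-Ce^{-cq}}.$$
Since $a(q)=b/q^7$, $b\ge q^7$ and $\eta=2^{-q}$, this is at most $(b-\frac12)(1+C(q+1)^{-6})/d$. ∎

## B Proof of Theorem 1

Since $T_i\ge64$ and $1\le b_i\le\sqrt{\log T_i}$,
$$e^{b_i-1/2}T_i\le T_{i+1}\le\tfrac23e^{b_i}T_i\le T_i^2.\tag{7}$$

Call it an *upset* when a leader loses a streak duel to a strictly worse challenger. Let $\delta_i$ be the probability of an upset in epoch $i$. The epoch contains at most $T_i$ duels, so Lemma 2 gives $\delta_i\le CT_i\exp(-2^{cJ_i})$. Since $2^{J_i}\ge\sqrt{T_i}/2$, (7) implies $\sum_iT_{i+1}\delta_i<\infty$.

Let $\pi_i$ be the probability that epoch $i$ starts with a suboptimal leader. A leader can lose a trial only by losing a duel. In an epoch without upsets, the mean of the leader therefore never decreases. If such an epoch ends with a suboptimal leader, then it also started with one, and a fixed optimal arm had a trial and lost it. By Lemma 3(i),
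$$\pi_{i+1}\le e^{-b_i}\pi_i+\delta_i.$$
With (7), this gives $T_{i+1}\pi_{i+1}\le\frac23T_i\pi_i+T_{i+1}\delta_i$. Hence $\sum_iT_i\pi_i<\infty$.

Fix a suboptimal arm $k$. Suppose epoch $i$ starts with an optimal leader and has no upset. Then step 2 of Algorithm 2 pulls $k$ only in its one trial, which is against an optimal leader. In every other case, step 2 pulls $k$ at most $T_i$ times. Step 3 pulls $k$ only if the next epoch starts with a suboptimal leader. The expected number of pulls of $k$ in epoch $i$ is thus at most
$$n_k(q_i)+T_i(\pi_i+\delta_i)+T_{i+1}\pi_{i+1}.$$
The last two terms are summable in $i$. For $T_I<T\le T_{I+1}$, we obtain
$$\mathbb E[N_k(T)]\le O(1)+\frac1{d_k}\sum_{i\le I}\Big(b_i-\frac12\Big)\Big(1+\frac C{(q_i+1)^6}\Big),$$
where $O(1)$ depends on $\nu$ and the budget. By (7),
$$\sum_{i\le I}(b_i-\tfrac12)\le\log T_I+b_I\le\log T+\sqrt{\log T}.$$

Every $q$ with $K+s(q)\le w$ eventually satisfies the conditions in step 1 of Algorithm 2. If $w=\infty$, then $q_i\to\infty$ and the limit superior is at most $1/d_k$. If $w<\infty$, then $q_i$ is eventually the largest $q$ with $K+s(q)\le w$. For this $q$ we have $w<K+16(q+1)^3$, so $(q+1)^{-6}\le(K+16)^2/w^2$. This proves the first statement. The second is the case $w=\infty$, summed over the arms. ∎

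## C Proof of Theorem 2

### C.1 Information carried by the state

Fix $\theta'\in\Theta$ with $\theta'>\theta^\star$. Let $\mathbb P$ be the law of the process under $\nu$, and $\mathbb Q$ its law when $\theta_k$ is replaced by $\theta'$. Expectations are under $\mathbb P$ unless stated otherwise. In this appendix, put
$$\Lambda=\log\frac{d\nu_{\theta_k}}{d\nu_{\theta'}},\qquad d'=\mathbb E_k\Lambda.$$
The function $\Lambda$ is affine with slope $\theta_k-\theta'$, and $d'\to d_k$ as $\theta'\downarrow\theta^\star$.

The same states have positive probability under $\mathbb P$ and $\mathbb Q$. Define
$$V_t=\log\frac{\mathbb P(M_t=m)}{\mathbb Q(M_t=m)}\bigg|_{m=M_t},\qquad U_t=V_t+\mathbf 1\{A_t=k\}\Lambda(Y_t).$$
The variable $V_t$ takes at most $w$ values. The variable $U_t$ is the log-likelihood ratio of $(M_t,A_t,Y_t,M_{t+1})$.

For integrable $U$ and $V$, say that $V$ *coarsens* $U$ if $\mathbb E[e^{-U}\mid V]=e^{-V}$. In that case
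$$\mathbb E[U-V\mid V]=\mathbb E[\chi(U-V)\mid V].\tag{8}$$
Both $V_t$ and $V_{t+1}$ coarsen $U_t$. Define the information gained and lost at time $t$ by
$$g_t=\mathbb E[U_t-V_t]=d'\,\mathbb P(A_t=k),\qquad l_t=\mathbb E[U_t-V_{t+1}]=\mathbb E\chi(U_t-V_{t+1}).$$
The divergence between the two laws of $M_t$ is then $D_t=\mathbb EV_t=\sum_{s<t}(g_s-l_s)$.

Let $p=\mathbb E[N_k(T)]/T$ and $p'=\mathbb E_{\mathbb Q}[N_k(T)]/T$. The arm $A_t$ is drawn from $M_t$ by the same kernel under both laws. Data processing and convexity of the divergence give
$$\max_{t\le T}D_t\ge\mathrm{KL}\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)\ge(1-p)\log\frac1{1-p'}-\log2.$$
Arm $k$ is the only optimal arm under $\mathbb Q$. By consistency, $p\to0$ and $1-p'\le T^{-1+o(1)}$. Hence
$$\max_{t\le T}D_t\ge(1-o(1))\log T.\tag{9}$$

### C.2 Proof of part (a)

Let $\beta=\theta^\star-\theta_k$ and
$$\varepsilon_w=e^{-1}\inf_{S\subset\mathbb R,\ 1\le|S|\le w}\mathbb E_k\min\{1,\beta^2\,\mathrm{dist}(Y,S)^2\}.$$
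Take $S$ to be the zero of the affine function $\log(d\nu_{\theta_k}/d\nu_{\theta^\star})$. Then (2) shows that $\varepsilon_w\le d_k<d'$.

Given $M_t$ and $A_t=k$, the variable $U_t$ is an affine function of $Y_t$ whose slope has absolute value at least $\beta$. The variable $V_{t+1}$ lies in a fixed set of at most $w$ points. By (2), $l_t\ge\varepsilon_w\mathbb P(A_t=k)$. Therefore
$$D_t\le(d'-\varepsilon_w)\,\mathbb E[N_k(T)]\qquad\text{for }t\le T.$$
By (9), $\gamma_k\ge d_k/(d'-\varepsilon_w)$. Letting $\theta'\downarrow\theta^\star$ gives $\gamma_k\ge1+\varepsilon_w/d_k$. It remains to bound $\varepsilon_w$ from below.

Suppose the support has more than $w$ points. Choose $w+1$ of them, at mutual distances greater than $4\delta$ for some $\delta>0$. For any $S$, one of these points is at distance at least $2\delta$ from $S$. The $\delta$-neighbourhood of each chosen point has positive probability, so $\varepsilon_w>0$.

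Suppose arm $k$ has a density. There is $u>0$ such that every set of Lebesgue measure at most $u$ has probability at most $1/2$. Then $\mathrm{dist}(Y,S)\ge u/(2w)$ with probability at least $1/2$. So $\varepsilon_w\ge c/w^2$. ∎

### C.3 Proof of part (b)

Fix once and for all a $C^2$ probability density $\varphi$ on $\mathbb R$ supported in $[-1,1]$. Put
$$B=\max\{1,\|\varphi'\|_1,\|\varphi''\|_1\},\qquad\tau=\frac1{72B},\qquad n=\lceil256Bw^2\rceil.$$
Choose $C_0$ so that $e^{-C_0w^2}<\tau^{n+1}$ for all $w\ge1$. The affine function $\Lambda$ takes both signs on the support, so $|\Lambda|\le(\theta'-\theta_k)R$ there. For $\theta'$ close enough to $\theta^\star$, the hypothesis gives
$$|\Lambda|\le\tau^{n+1}\quad\text{on the support}.\tag{10}$$

**Step 1: the potential.** For a scale $H\in(0,1]$, let $\varphi_H(x)=\varphi(x/H)/H$. Call a measurable function $h$ *admissible* if $|h(z)-z|\le H$ for all $z$. Define
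$$F_h(x)=\int\varphi_H(z-x)\,(x-h(z))^2\,dz,\qquad\Psi_H(V)=\inf_{h\text{ admissible}}\mathbb EF_h(V).$$
Taking $h(z)=z$ shows that $0\le\Psi_H\le1$.

Suppose $|x-h(z)|\le rH$ for all $z\in[x-H,x+H]$. Differentiation under the integral gives
$$|F_h'(x)|\le Br^2+2r,\qquad|F_h''(x)-2|\le Br^2+4Br.\tag{11}$$

**Step 2: the potential is controlled by information.** The bounds (11) always hold with $r=2$. So $|F_h'|\le8B$ and $|F_h''|\le14B$. By Taylor's formula and (2),
$$|F_h(v+\xi)-F_h(v)-F_h'(v)\xi|\le16B\min(\xi^2,|\xi|)\le16eB\,\chi(\xi).$$
If $V$ coarsens $U$, then (8) gives $|\mathbb E[F_h'(V)(U-V)]|\le8B\,\mathbb E[U-V]$. These bounds hold for every admissible $h$, and $16e+8<52$. Hence
$$|\Psi_H(U)-\Psi_H(V)|\le52B\,\mathbb E[U-V].\tag{12}$$

**Step 3: at most scales, a pull raises the potential.** Fix $t$, and let $S$ be the set of values of $V_t$. Consider the scales $H=\tau,\tau^2,\dots,\tau^n$. Call $H$ *good* if no distance between two points of $S$ lies in $(4\tau H,4H]$. These intervals are disjoint, so at most $w^2/2$ scales are not good.

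Let $H$ be good. Being at distance at most $4\tau H$ is then an equivalence relation on $S$. Enlarge the convex hull of each class by $\tau H$ on both sides. The resulting closed intervals have length at most $6\tau H=H/(12B)$ and are more than $2H$ apart. By (10), $U_t$ and $V_t$ almost surely lie in the same interval.

In the infimum defining $\Psi_H(U_t)$, we may require $h(z)\in I$ whenever $z$ is within distance $H$ of one of these intervals $I$. Indeed, only values of $U_t$ in $I$ contribute at such a $z$. Projecting $h(z)$ onto $I$ does not increase its distance to these values. The projection is still admissible, because $I$ meets $[z-H,z+H]$.

For such an $h$, (11) holds on each interval with $r=1/(12B)$. There $|F_h'|\le1/4$ and $F_h''\ge1$. By (2) and (10), $\mathbb E_k\Lambda^2\ge\mathbb E_k\chi(\Lambda)=d'$. Hence
$$\mathbb EF_h(U_t)-\mathbb EF_h(V_t)\ge\mathbb P(A_t=k)\Big(\frac12\mathbb E_k\Lambda^2-\frac14d'\Big)\ge\frac{g_t}4.$$
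Taking the infimum over these $h$ gives
$$\Psi_H(U_t)\ge\Psi_H(V_t)+g_t/4.\tag{13}$$

**Step 4: averaging over scales.** Let $\Psi=\frac1n\sum_{j=1}^n\Psi_{\tau^j}$. We use (13) at the good scales. The others form a fraction at most $1/(512B)$, and there we use (12). This gives
$$\Psi(U_t)-\Psi(V_t)\ge\Big(\frac14-\frac{52B+1/4}{512B}\Big)g_t\ge\frac{g_t}8.$$
Applying (12) to $U_t$ and $V_{t+1}$, we obtain
$$\Psi(V_{t+1})-\Psi(V_t)\ge g_t/8-52B\,l_t.$$
Sum over time and use $0\le\Psi\le1$. With $c_0=1/(416B)$, we get $\sum_{s<t}l_s\ge c_0\sum_{s<t}g_s-1$. Thus
$$D_t\le(1-c_0)\,d'\,\mathbb E[N_k(T)]+1\qquad\text{for }t\le T.$$
Combining this with (9) and letting $\theta'\downarrow\theta^\star$ yields $\gamma_k\ge1/(1-c_0)\ge1+c_0$. ∎
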